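\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\title[Scenario approach: short proofs]{Scenario approach for nonconvex minmax optimization: short proofs of the guarantees and the obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the finite sample guarantee of Assif, Chatterjee and Banavar for scenario approximations of nonconvex minmax problems. One deterministic inequality between optimal values reduces the theorem to the elementary case of finitely many decisions, with no approximate minimizers and no auxiliary sets of bad samples. The resulting estimate implies the original one and is attained with equality for every sample size. Comparison with a single decision proves the same authors' obstruction to consistency without using independence. Their bounds for trigonometric and smooth periodic costs are recovered, with smaller prefactors, by sorting Fourier coefficients into the cells of a grid.
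\end{abstract}

\maketitle

\section{The problem, earlier results, and an outline of the argument}

\subsection{Minmax problems and their scenario approximations}
Let $\X$ be a nonempty set of decisions, let $(\Theta,\mathcal F,\PP)$ be a probability space of uncertain parameters, and let $f:\X\times\Theta\to\R$ be a cost that is measurable in its second argument. We study the robust value
\begin{equation}\label{eq:robust}
 y^*:=\inf_{x\in\X}\ \sup_{\theta\in\Theta} f(x,\theta),
\end{equation}
which is taken to be finite. Given independent draws $\theta_1,\theta_2,\ldots$ from $\PP$, the \emph{scenario approximation} of $y^*$ is
\begin{equation}\label{eq:scenario}
 y_m^*:=\inf_{x\in\X}\ \max_{1\le i\le m} f(x,\theta_i),\qquad m\ge1 .
\end{equation}
Neither infimum need be attained. Clearly $y_m^*\le y^*$, and the question is how large the gap can be.

\subsection{Two measures of quality}
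We follow the notation of \cite{ACB}, where the gap is assessed in two ways.

\smallskip
\noindent\textbf{(G1) Consistency.} One asks whether $y_m^*\to y^*$ almost surely.

\smallskip
\noindent\textbf{(G2) Finite sample behaviour.} For an accuracy $\eps>0$, one asks for a bound, available before sampling, on\footnote{A set that is not known to be measurable is assigned its outer probability. Under the hypotheses of Theorem \ref{th:ACB}, $y_m^*$ is an infimum of continuous functions on the compact metric space $\Theta^m$, and is therefore measurable. Those hypotheses also make $f$ bounded, so $y^*$ is finite.}
\[
 \beta(m,\eps):=\PP^m\bigl(y_m^*\le y^*-\eps\bigr).
\]

Both questions involve the \emph{tail probabilities}
\[
 p(x,\eps):=\PP\bigl(f(x,\cdot)>y^*-\eps\bigr),\qquad
 p_*(\eps):=\inf_{x\in\X}p(x,\eps),
\]
which are nondecreasing in $\eps$. The second also involves the size of the family
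\[
 K_f:=\{f(x,\cdot)\mid x\in\X\}.
\]
A \emph{$\delta$-cover} is a subset $G\subset K_f$ such that every member of $K_f$ lies at uniform distance at most $\delta$ from a member of $G$. The least cardinality of a $\delta$-cover is written $\cN(K_f,\delta)$. It is finite for all $\delta>0$ when $K_f$ is precompact in the supremum norm.

\subsection{Prior work and contributions}
For convex programs, the error in the optimal value was bounded in terms of tail probabilities by Mohajerin Esfahani, Sutter and Lygeros \cite{MSL}. The main result of Assif, Chatterjee and Banavar dispenses with convexity.

\begin{theorem}[{\cite[Theorem 3.1]{ACB}}]\label{th:ACB}
Let $\X\subset\R^d$, let $\Theta$ be a compact metric space with a fully supported Borel probability measure $\PP$, and let $f$ be lower semicontinuous. If $K_f$ is a precompact subset of $C(\Theta)$, then for all $m\ge1$ and $\eps>0$,
\begin{equation}\label{eq:ACB}
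 \beta(m,\eps)\le \cN\Bigl(K_f,\frac\eps4\Bigr)\exp\Bigl(-m\,p_*\Bigl(\frac\eps4\Bigr)\Bigr).
\end{equation}
\end{theorem}

The proof in \cite{ACB} is the simplest earlier one that we know. Since the infimum in \eqref{eq:scenario} may not be attained, it introduces a second family of bad sets, defined by the existence of a decision with small sampled cost, and sandwiches the event of interest between two of these. The larger set is written as a union over all of $\X$ and then enclosed in a finite union by means of a cover. A union bound finishes the argument.

That last step is classical. It is the finite hypothesis bound of Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW}. Luedtke and Ahmed \cite{LA} used bounds of this kind for sampled constraints, both on finite decision sets and after discretizing Lipschitz problems, and the combination with covering numbers is standard in learning theory \cite{CZ}. More recent work bounds violation probabilities through Rademacher complexity \cite{Lauer}, or bounds the error of smooth problems through the covering radius of the sample in $\Theta$ \cite{LLLC}. Those estimates are expressed in quantities other than the ones in \eqref{eq:ACB}.

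Our \emph{\textbf{main contribution}} is a direct proof of Theorem \ref{th:ACB}, in a sharp form (Theorem \ref{th:main}). We apply the cover to the optimal value before any event is formed. The infimum then becomes a minimum over a finite set, and the difficulty that called for the second family of bad sets does not arise. The finite cover and the union bound are retained, and we claim neither as new. As the original proof is already short, the saving here is one layer of argument rather than a change of probabilistic principle.

Our \emph{\textbf{second contribution}} concerns the other theorems of \cite{ACB}. In \S\ref{sec:neg} the obstruction to consistency is proved by subadditivity alone. In \S\S\ref{sec:trig}--\ref{sec:torus} a count of grid cells replaces the entropy estimate that \cite{ACB} imports from \cite{BG}, together with the two lemmas used there to transfer covers from one set to another. No result of \cite{ACB} is used in any proof.

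\section{The obstruction to consistency}\label{sec:neg}

Inconsistency occurs when some decisions incur a high cost only on very rare parameters. The following variant of \cite[Example 2.1]{ACB} shows how.

\begin{example}\label{ex:escape}
Let $\X=\Theta=\R$, let $\PP$ be standard Gaussian, and put $f(x,\theta)=\mathbf 1_{\{\theta>x\}}$. Then $y^*=1$, whereas the decision $x=\max_i\theta_i$ gives $y_m^*=0$ for every sample. Here $p_*(1)=\inf_x\PP(\theta>x)=0$.
\end{example}

The second assertion below is \cite[Theorem 2.3]{ACB}.

\begin{theorem}\label{th:neg}
For all $m\ge1$ and $\eps>0$,
\[
 \PP^m\bigl(y_m^*>y^*-\eps\bigr)\le m\,p_*(\eps).
\]
In particular, if $p_*(\eps)=0$ for some $\eps>0$, then $\PP^\infty(y_m^*\to y^*)=0$.
\end{theorem}

\begin{proof}
Fix $x\in\X$. If $y_m^*>y^*-\eps$, then $f(x,\theta_i)>y^*-\eps$ for some $i\le m$, which has probability at most $m\,p(x,\eps)$. Take the infimum over $x$. When $p_*(\eps)=0$, the sets $\{y_m^*>y^*-\eps\}$, $m\ge1$, are all null, and their union contains $\{y_m^*\to y^*\}$.
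\end{proof}

\begin{remark}
Only the law of each $\theta_i$ was used. The obstruction therefore persists under every dependent sampling scheme whose marginals are $\PP$.
\end{remark}

\section{Finite sample guarantees without convexity}

\subsection{The general guarantee}
In \S\ref{sec:neg} one decision bounded $y_m^*$ from above. A finite cover bounds it from below.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Outline of the argument}\\[2pt]
\textbf{(I)} Restricting the decisions to a $\delta$-cover raises the scenario value by at most $\delta$.\\[2pt]
\textbf{(II)} The restricted value is small only if the whole sample lies in one of finitely many fixed sublevel sets.
\end{minipage}}
\end{center}

\begin{theorem}\label{th:main}
Let $0<\delta<\eps$ and suppose that $\cN(K_f,\delta)$ is finite. Then for all $m\ge1$,
\begin{equation}\label{eq:main}
 \beta(m,\eps)\le \cN(K_f,\delta)\,\bigl(1-p_*(\eps-\delta)\bigr)^m .
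\end{equation}
\end{theorem}

\begin{proof}
Let $G\subset K_f$ be a smallest $\delta$-cover. Each $f(x,\cdot)+\delta$ dominates some $g\in G$, so
\begin{equation}\label{eq:value}
 \min_{g\in G}\ \max_{1\le i\le m} g(\theta_i)\le y_m^*+\delta .
\end{equation}
Hence $y_m^*\le y^*-\eps$ forces all $m$ draws into the set $\{g\le y^*-\eps+\delta\}$ for some $g\in G$. By independence and the definition of $p_*$,
\[
 \beta(m,\eps)\le\sum_{g\in G}\PP\bigl(g\le y^*-\eps+\delta\bigr)^m
 \le |G|\,\bigl(1-p_*(\eps-\delta)\bigr)^m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ACB}]
Take $\delta=\eps/4$ in \eqref{eq:main}, and note that
\[
 1-p_*(3\eps/4)\le 1-p_*(\eps/4)\le e^{-p_*(\eps/4)}. \qedhere
\]
\end{proof}

No step in the proof of \eqref{eq:main} can be improved in general.

\begin{example}
Let $\X=\Theta=\{1,\dots,N\}$ with $N\ge2$, let $\PP$ be uniform, and put $f(x,\theta)=\mathbf 1_{\{\theta\ne x\}}$. Then $y^*=1$, while $y_m^*$ is $0$ if all draws coincide and $1$ otherwise. For $0<\delta<\eps\le1$,
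\[
 \beta(m,\eps)=N^{1-m},\qquad \cN(K_f,\delta)=N,\qquad 1-p_*(\eps-\delta)=\frac1N .
\]
Thus \eqref{eq:main} is an equality for every $m$ and $N$.
\end{example}

\begin{remark}
Let $S_1,\dots,S_N$ be nonempty subsets of a finite, fully supported probability space, and take $f(j,\cdot)=\mathbf 1_{S_j}$ and $\eps=1$. Theorem \ref{th:ACB} then says that the sample misses some $S_j$ with probability at most $N\exp(-m\min_j\PP(S_j))$. Every proof of that theorem must therefore establish the classical finite bound. The proof above adds only \eqref{eq:value} to it.
\end{remark}

\begin{remark}
Let $0<\gamma<1$ and suppose that $p_*(\eps-\delta)>0$. By \eqref{eq:main}, the error $y^*-y_m^*$ is less than $\eps$ with probability at least $1-\gamma$ as soon as
\[
 m\ge\frac{\ln(1/\gamma)+\ln\cN(K_f,\delta)}{p_*(\eps-\delta)} .
\]
The choice $\delta=3\eps/4$, made below, keeps the exponent of \eqref{eq:ACB} and allows a coarser cover.
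\end{remark}

\subsection{Scenario bounds for trigonometric polynomials}\label{sec:trig}
Let $\T^n=\R^n/\Z^n$, let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm over one period $[0,1]^n$, and write $|k|=\max_j|k_j|$ for $k\in\Z^n$. We use Hartley's real form of the Fourier basis,
\[
 e_k(\theta):=\cos(2\pi\langle k,\theta\rangle)+\sin(2\pi\langle k,\theta\rangle),\qquad k\in\Z^n .
\]
It is an orthonormal basis of $L^2(\T^n)$, and $|e_k|\le\sqrt2$. For an integer $M\ge0$, the real trigonometric polynomials of bandwidth $M$ are spanned by the
\[
 q:=(2M+1)^n
\]
functions $e_k$ with $|k|\le M$. The next lemma, proved in Appendix \ref{app}, serves both this subsection and the next.

\begin{lemma}\label{l:grid}
Let $\Theta$ be $\T^n$ or a subset of $\R^n$, and let $\eps>0$ and $R\ge0$. Suppose that each $g\in K_f$ is within uniform distance $\eps/12$ of a polynomial $\sum_{|k|\le M}c_ke_k$ with all $|c_k|\le R$. If $5qR\le\eps$, then $\beta(m,\eps)=0$. Otherwise,
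\[
 \cN\Bigl(K_f,\frac{3\eps}{4}\Bigr)\le\Bigl(\frac{10qR}{\eps}\Bigr)^q .
\]
\end{lemma}

\begin{theorem}\label{th:trig}
Let $\Theta\subset\R^n$. Suppose that each $g\in K_f$ is the restriction to $\Theta$ of a trigonometric polynomial of bandwidth $M$ whose norm $\|\cdot\|_2$ is at most $R$. Then for all $m\ge1$ and $\eps>0$,
\begin{equation}\label{eq:explicit}
 \beta(m,\eps)\le\Bigl(\frac{10qR}{\eps}\Bigr)^q\exp\Bigl(-m\,p_*\Bigl(\frac\eps4\Bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
By orthonormality every coefficient has modulus at most $R$. Apply Lemma \ref{l:grid}, and Theorem \ref{th:main} with $\delta=3\eps/4$.
\end{proof}

\begin{remark}\label{r:compare}
The estimate of \cite[\S3.2]{ACB} has the same exponential factor as \eqref{eq:explicit}, and the prefactor $C_8$, where
\[
 C_a:=\frac1q\Bigl(\frac{\pi q^2}{2}\Bigr)^q\Bigl(\frac{aR}{\eps}\Bigr)^{2q}.
\]
To recover it, put $u=qR/\eps$. If $u\le1/5$, then $\beta(m,\eps)=0$. If $u>1/5$, then $q\le2^q$ and $16\pi>50$ give
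\[
 C_8=\frac1q(32\pi u^2)^q\ge(16\pi u^2)^q\ge(10u)^q .
\]
\end{remark}

\subsection{Scenario bounds for smooth periodic costs}\label{sec:torus}
Smooth functions come within the scope of Lemma \ref{l:grid} once their Fourier series are truncated. The required tail estimate is the usual Cauchy--Schwarz argument, also used in \cite[Appendix B]{ACB}; we include it in Appendix \ref{app}.

\begin{lemma}\label{l:tail}
Let $s>n/2$ be an integer, and let $g\in C^s(\T^n)$ satisfy $\sum_{j=1}^n\|\partial_j^sg\|_2\le D$. Put $c_k=\int_{\T^n}g\,e_k$. Then for every integer $M\ge1$,
\[
 \Bigl\|g-\sum_{|k|\le M}c_ke_k\Bigr\|_\infty\le
 \eta(M):=\frac{\sqrt2\;3^{n/2}D}{(2\pi)^s\,M^{s-n/2}} .
\]
\end{lemma}

\begin{theorem}\label{th:torus}
Let $\Theta=\T^n$, let $s>n/2$ be an integer, and suppose that every $g\in K_f$ belongs to $C^s(\T^n)$ and satisfies
\[
 \|g\|_2\le R,\qquad \sum_{j=1}^n\|\partial_j^sg\|_2\le D .
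\]
If $\eps>0$ and $M\ge1$ is an integer with $\eta(M)\le\eps/12$, then \eqref{eq:explicit} holds for all $m\ge1$, with $q=(2M+1)^n$.
\end{theorem}

\begin{proof}
We have $|c_k|\le\|g\|_2\le R$, so Lemma \ref{l:tail} supplies the hypothesis of Lemma \ref{l:grid}. Apply Theorem \ref{th:main} with $\delta=3\eps/4$.
\end{proof}

\begin{remark}
In \cite[\S3.3]{ACB} the bandwidth is chosen to bring a larger tail bound, with $2^n$ in place of $3^{n/2}$, down to $\eps/12$, and the prefactor is $C_{24}$. For $D>0$ that bandwidth is admissible in Theorem \ref{th:torus}. Since $C_{24}\ge C_8$, the comparison in Remark \ref{r:compare} recovers this estimate too. For $D=0$ every member of $K_f$ is constant and $\beta(m,\eps)=0$.
\end{remark}

\appendix

\section{Proofs of Lemma \ref{l:grid} and Lemma \ref{l:tail}}\label{app}

The first proof is the familiar quantization of coefficients from the theory of metric entropy \cite{KT}.

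\begin{proof}[Proof of Lemma \ref{l:grid}]
If $5qR\le\eps$, then
\[
 \sup|f|\le\sqrt2\,qR+\frac{\eps}{12}\le\Bigl(\frac{\sqrt2}{5}+\frac1{12}\Bigr)\eps<\frac\eps2,
\]
so $y^*-y_m^*<\eps$ for every sample.

Otherwise, cut $[-R,R]$ into $\lceil5qR/\eps\rceil\le10qR/\eps$ equal intervals. This divides $[-R,R]^q$ into at most $(10qR/\eps)^q$ cells of side at most $2\eps/(5q)$. Assign each $g\in K_f$ to a cell containing the coefficient vector of an approximating polynomial. Two functions assigned to the same cell differ everywhere by at most
\[
 q\cdot\sqrt2\cdot\frac{2\eps}{5q}+2\cdot\frac{\eps}{12}<\frac{3\eps}{4}.
\]
Choosing one function from each occupied cell gives the required cover.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tail}]
Since $\partial_je_k=2\pi k_j\,e_{-k}$, integration by parts and Bessel's inequality give $\sum_k(2\pi k_j)^{2s}c_k^2\le\|\partial_j^sg\|_2^2$. Summing over $j$, we obtain
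\[
 \sum_k(2\pi|k|)^{2s}c_k^2\le D^2 .
\]
The number of $k$ with $|k|=r\ge1$ is $(2r+1)^n-(2r-1)^n$. This is a polynomial in $r$ of degree $n-1$ whose coefficients are nonnegative and sum to $3^n-1$, so it is at most $3^nr^{n-1}$. As $2s-n\ge1$,
\[
 \sum_{|k|>M}|k|^{-2s}\le3^n\int_M^\infty t^{n-1-2s}\,dt\le3^nM^{n-2s}.
\]
The Cauchy--Schwarz inequality now yields $\sqrt2\sum_{|k|>M}|c_k|\le\eta(M)$. In particular $\sum_kc_ke_k$ converges uniformly. Its sum is continuous and has the same coefficients as $g$, so it equals $g$. The assertion follows from $|e_k|\le\sqrt2$.
\end{proof}

\end{document}
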